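# Generalized Nash equilibrium seeking in stable population games with finitely many agents

Claude

*Autonomous unpublished manuscript*

**Abstract**

Payoff dynamics models can steer a continuum of agents to a generalized Nash equilibrium. This paper treats the underlying stochastic process, with $M$ agents and an infinite horizon. We consider smooth stable games, smooth convex constraints with a Slater-type condition, and bounded impartial pairwise comparison protocols that respond linearly to small gains. Under a payoff dynamics model with constant parameters, and for all $M$ above a threshold, the equilibrium residual at every time $t$ is $O(1/t+1/\sqrt M)$ with high probability. The constants and the threshold do not depend on the number of populations, so all agents may be different. In this generality, no mechanism can improve the order $1/\sqrt M$. For a fixed game with a regular equilibrium, a filter term in the model keeps the society within a bounded number of agents of the equilibrium, in mean square, from time $O(\log M)$ onward. In an exactly solvable regular instance, the usual integral price leaves order $\sqrt M$ agents misplaced.

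*Key words:* Population games; Generalized Nash equilibria; Payoff dynamics models; Finite populations; Stochastic stability.

## 1 Introduction

In a population game, agents revise their strategies at random times by comparing payoffs (Sandholm 2010). The resulting stochastic process is usually replaced by its mean dynamics, a differential equation for a continuum of agents. In stable games, the mean dynamics of impartial pairwise comparison (IPC) protocols converge to the Nash equilibria (Smith 1984, Hofbauer & Sandholm 2009). Passivity arguments extend this conclusion to payoffs generated by a payoff dynamics model (PDM) (Fox & Shamma 2013, Park et al. 2019).

Applications often impose shared constraints, such as capacities, and the target is then a generalized Nash equilibrium (GNE). Martinez-Piazuelo, Quijano & Ocampo-Martinez (2022) designed a PDM that prices such constraints. They proved that its equilibria are asymptotically stable under the mean dynamics.

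That theorem does not determine the long-run behavior of a finite society. The usual mean-field approximation holds over bounded horizons and assumes many agents of each type. A finite society generally cannot sit exactly at a GNE, so its prices keep integrating a random error on an unbounded state space. This paper establishes how close such a society gets to equilibrium, and shows that the guarantee does not deteriorate with time.

**Contributions:** We analyze the $M$-agent process directly. The game is stable, the data are smooth, the constraints satisfy a Slater-type condition, and the IPC rates are bounded and comparable to the payoff gain when that gain is small. The upper bounds hold for all $M$ above a threshold.

1. At every time $t$, the equilibrium residual is $O(1/t+1/\sqrt M)$, with a Gaussian tail bound (Theorem 1). Neither strict stability nor uniqueness is needed, and each agent may have her own strategies, payoffs and protocol.
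2. The order $1/\sqrt M$ is optimal for this class, whatever the mechanism (Theorem 2).
3. For a fixed game with a regular equilibrium, a filter term reduces the error to $O(1)$ agents after time $O(\log M)$ (Theorem 3). Both orders are optimal.
4. The original integral price can leave order $\sqrt M$ agents misplaced in the long run, even at a regular equilibrium (Proposition 1).

With only inequality constraints and no filter, our PDM is the basic instance of the one in Martinez-Piazuelo et al. (2022). Theorem 1 applies to that instance unchanged.

**Related work:** Benaïm & Weibull (2003) give finite-horizon approximation bounds and qualitative long-run results for finite populations. Park et al. (2019) discuss the approximation in the presence of a PDM. Recent convergence results for dynamic payoffs, such as Hankins et al. (2025) and Jeng & Martins (2026), concern the mean dynamics.

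Steady-state error rates for mean-field models are available when the drift is smooth and exponentially stable (Ying 2016, Gast 2017). Here the drift need not be differentiable at equilibrium, and its convergence need not be exponential. Arieli & Young (2016) bound convergence times in finite populations for weakly acyclic games. Tampubolon & Boche (2020) price coupled constraints for online learners with continuous actions. To our knowledge, no earlier work gives time-uniform rates for finitely many IPC agents in general stable games, even without constraints.

Several ingredients are borrowed. Our starting Lyapunov function is that of Martinez-Piazuelo et al. (2022), which builds on Smith (1984). The filter is a known regularization of saddle flows (You & Mallada 2021). Exponential drift estimates go back to Hajek (1982), and adding small cross terms to a Lyapunov function is standard (Villani 2009). Theorem 2 adapts a sign-matrix construction used for Lipschitz games by Azrieli & Shmaya (2013). Proposition 1 uses the invariance calculation behind the zig-zag sampler (Bierkens et al. 2019).

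Section 2 describes the agents and Section 3 states the problem. Sections 4 and 5 give the PDM and the main results. Section 6 contains examples, Section 7 concludes, and Section 8 collects the proofs.

**Notations:** The Euclidean norm is $\|\cdot\|$, and $e_i$ is the $i$-th unit vector. For a scalar $s$, let $s^+=\max(s,0)$ and $s^-=\max(-s,0)$. Jacobians and Hessians are denoted by $\mathrm D$ and $\mathrm D^2$.

## 2 Finite population games and evolutionary dynamics

### 2.1 Population games

A society has $M$ agents, each of mass $1/M$, divided into $N$ populations. The case $N=M$ is allowed. Population $k$ has mass $m^k>0$ and a set $\mathcal S^k$ of at most $\bar n$ strategies. These sets partition $\{1,\dots,n\}$, and $i\sim j$ means that $i$ and $j$ belong to the same set. Let

$$\Delta=\Big\{x\in\mathbb R^n_{\ge0}:\sum_{i\in\mathcal S^k}x_i=m^k\ \ \forall k\Big\},\qquad \Delta_M=\Delta\cap\tfrac1M\mathbb Z^n .$$

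The society's state lies in $\Delta_M$, and the game is a map $f:\Delta\to\mathbb R^n$.

**Definition 1** The game $f$ is *stable* if $(x-x')^\top(f(x)-f(x'))\le0$ for all $x,x'\in\Delta$. □

We fix a number $L\ge1$ that bounds the data.

**Standing Assumption 1** The game is stable and continuously differentiable near $\Delta$. On $\Delta$, every entry of $f$ and $\mathrm Df$ is at most $L$ in absolute value, and every entry of $\mathrm Df$ is $L$-Lipschitz for $\|\cdot\|_1$. □

In particular, one agent changes any entry of $f$ by at most $2L/M$.

### 2.2 Evolutionary dynamics

Given a payoff vector $p(t)$, each agent playing $i$ switches to $j\sim i$ at rate $\phi_j(p_j(t)-p_i(t))$.

**Standing Assumption 2** Each $\phi_j:\mathbb R\to[0,L]$ is $L$-Lipschitz, vanishes on $(-\infty,0]$, and satisfies $\phi_j(s)\ge\min(s,1)/L$ for $s\ge0$. □

An example is the capped Smith protocol $\phi_j(s)=\min(s^+,1)$. Boundedness allows the protocol to be run with Poisson clocks of a fixed rate. Define

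$$\delta_{ij}=p_j-p_i,\qquad r_{ij}=x_i\phi_j(\delta_{ij}),\qquad a=\sum_{i\sim j}r_{ij},\qquad v=\sum_{i\sim j}r_{ij}e_{ij},\tag{1}$$

where $e_{ij}=e_j-e_i$ and the sums run over ordered pairs. The state jumps by $e_{ij}/M$ at rate $Mr_{ij}$. Thus $Ma$ is the society's total switching rate and $v$ is its mean velocity.

## 3 Problem statement

There are $d\ge0$ constraint functions $c_l$, indexed by $\mathcal C_=\cup\mathcal C_\le$. Let $\mathcal X$ be the set of $x\in\Delta$ with $c_l(x)=0$ for $l\in\mathcal C_=$ and $c_l(x)\le0$ for $l\in\mathcal C_\le$. Prices lie in

$$\mathcal Y=\{y\in\mathbb R^d:y_l\ge0\ \ \forall l\in\mathcal C_\le\}.$$

**Standing Assumption 3**

(a) Each $c_l$ is twice continuously differentiable near $\Delta$, affine if $l\in\mathcal C_=$, and convex if $l\in\mathcal C_\le$. On $\Delta$, the entries of $c$, $\mathrm Dc$ and $\mathrm D^2c_l$ are at most $L$ in absolute value, and those of $\mathrm D^2c_l$ are $L$-Lipschitz for $\|\cdot\|_1$.

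(b) There is $\sigma>0$ such that $\min_{x\in\Delta}y^\top c(x)\le-\sigma\|y\|$ for all $y\in\mathcal Y$. □

Part (b) quantifies Slater's condition. It holds if some positive $x\in\mathcal X$ satisfies the inequalities strictly, and the equalities together with the mass constraints are linearly independent. Near such a point, the equality values cover a ball around zero while the inequality values stay uniformly negative.

**Definition 2** A state $x\in\mathcal X$ is a *GNE* if $(x'-x)^\top f(x)\le0$ for all $x'\in\mathcal X$. □

Let $q(x,y)=f(x)-\mathrm Dc(x)^\top y$ be the payoff net of prices. We measure the error by the *residual*

$$\mathcal R(x,y)=\max_{x'\in\Delta}(x'-x)^\top q(x,y)+\sum_{l\in\mathcal C_=}|c_l(x)|+\sum_{l\in\mathcal C_\le}c_l(x)^++\sum_l|y_lc_l(x)|.\tag{2}$$

The first term is the agents' average gain from a best reply. The others measure infeasibility and failure of complementary slackness. For $x'\in\mathcal X$, convexity gives

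$$(x'-x)^\top f(x)\le(x'-x)^\top q(x,y)+y^\top(c(x')-c(x))\le\mathcal R(x,y).$$

Hence $\mathcal R$ also bounds the error in Definition 2. We call $(x,y)\in\Delta\times\mathcal Y$ an *equilibrium pair* if $\mathcal R(x,y)=0$, in which case $x$ is a GNE.

The problem is to make $\mathcal R(t)=\mathcal R(x(t),y(t))$ small at all large times, using a PDM that depends on neither $M$ nor a time horizon.

## 4 Proposed approach

For $\kappa\in[0,L]$, consider the PDM

$$p=q(x,y)-\kappa(x-z),\tag{3a}$$

$$\dot y_l=u_l:=c_l(x)^+-\beta_l(y_l)\,c_l(x)^-,\tag{3b}$$

$$\dot z=w:=x-z,\tag{3c}$$

where $\beta_l(s)=s$ for $l\in\mathcal C_\le$, and $\beta_l(s)=s+\sqrt{1+s^2}$ for $l\in\mathcal C_=$.

For inequalities, (3b) is the rule of Martinez-Piazuelo et al. (2022) with rate maps $\max(\cdot,0)$. Its asymmetry keeps prices nonnegative. It also dissipates energy, because $\beta_l$ is increasing, and our analysis relies on this. We therefore give equality prices a similar asymmetry, in place of the integrator $\dot y_l=c_l(x)$. The filter term in (3a) vanishes at rest and is needed only for Theorem 3.

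**Standing Assumption 4** The initial state is deterministic, with $x(0)\in\Delta_M$, $z(0)\in\Delta$, $y(0)\in\mathcal Y$ and $\|y(0)\|\le L$. □

The jump rates are bounded, $\mathcal Y\times\Delta$ is invariant for $(y,z)$, and $|y_l(t)|\le L(1+t)$. Thus $(x,y,z)$ is a Markov process defined for all time. Its *mean dynamics* are (3) together with $\dot x=v$.

## 5 Analysis of the closed-loop process

The Standing Assumptions hold throughout. Unless stated otherwise, constants are positive and depend only on $(L,\sigma,\bar n,d)$. In particular, they do not depend on $M$, $N$, $n$ or $t$. The letter $C$ denotes such a constant, and $A\lesssim B$ means $A\le CB$.

We first confine the prices.

**Lemma 1** *There are constants $\alpha$, $R\ge1$ and $M_0\ge3$ such that, for $M\ge M_0$,*

$$\sup_{t\ge0}\ \mathbb E\,e^{\alpha M(\|y(t)\|-R)}\le C.\qquad\square$$

Let $\mathcal K=\{(x,y,z)\in\Delta\times\mathcal Y\times\Delta:\|y\|\le2R\}$. Put $\Phi_j(s)=\int_0^s\phi_j$ and $H_i=\sum_{j\sim i}\Phi_j(\delta_{ij})$, and define

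$$V=\sum_ix_iH_i+\frac12\sum_l\Big((c_l^+)^2+\beta_l(y_l)(c_l^-)^2\Big)+\frac\kappa2\|w\|^2.\tag{4}$$

With $J(x,y)=\mathrm Df(x)-\sum_ly_l\mathrm D^2c_l(x)$, define also

$$Q=\sum_{i\sim j}r_{ij}(H_i-H_j)+\frac12\sum_l\beta_l'(y_l)\beta_l(y_l)(c_l^-)^3+\kappa\|v-w\|^2-v^\top Jv.\tag{5}$$

The function $V$ can be momentarily constant while a constraint is violated. The next lemma repairs this by weighting $V$ with the price level.

**Lemma 2** *All terms of $Q$ are nonnegative, and $\dot V=-Q$ along the mean dynamics. On $\mathcal K$,*

$$a+\|u\|+\kappa\|w\|+\mathcal R\le C\sqrt V.\tag{6}$$

*Moreover, for some constant $\eta\le1/2$, the function $W=\big(2-\eta\arctan\sum_ly_l\big)V$ satisfies $V\le W\le3V$ everywhere and, along the mean dynamics on $\mathcal K$,*

$$\dot W\le-Q/2-V^{3/2}/C.\qquad\square\tag{7}$$

The dissipation $V^{3/2}$ is weak near equilibrium, but so is the noise, since agents who are nearly indifferent rarely switch. Their jumps add only $O(\sqrt V/M)$ to the drift. The two effects balance when $V$ is of order $1/M$.

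**Theorem 1** *There are constants $C$ and $\theta$ such that, for all $M\ge M_0$, $t\ge0$ and $1\le s\le\sqrt M$,*

$$\mathbb P\left(\mathcal R(t)>C\Big(\frac1{1+t}+\frac s{\sqrt M}\Big)\right)\le Ce^{-\theta s^2},\qquad\mathbb E\,\mathcal R(t)^2\le C\Big(\frac1{(1+t)^2}+\frac1M\Big).\qquad\square$$

The residual averages over agents. A weaker bound holds for all agents simultaneously.

**Corollary 1** *Let $M\ge M_0$, $t\ge2\sqrt M$ and $0<\varepsilon\le1$. The probability that some agent has a strategy whose payoff in $p(t)$ exceeds her current payoff by more than $\varepsilon$ is at most $C\log M/(\varepsilon^2\sqrt M)$.* □

No mechanism or protocol can improve the order in $M$ in Theorem 1, because better states need not exist.

**Theorem 2** *For every sufficiently large even $M$, there is an unconstrained game with $N=M$ and $\bar n=2$, satisfying Standing Assumption 1 with $L=1$, in which $\mathcal R\ge1/(C\sqrt M)$ on all of $\Delta_M$. Here $C$ is an absolute constant.* □

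For a fixed game with many agents of each type, a much smaller error is typically achievable.

**Definition 3** Let $(x^*,y^*)$ be an equilibrium pair. Put $\mathcal I=\{i:x_i^*>0\}$, $\mathcal A=\{l:c_l(x^*)=0\}$ and $B=\mathrm Dc_{\mathcal A}(x^*)$. Let $\mathcal T$ be the space of vectors supported on $\mathcal I$ with zero sum in each population. The pair is *regular* if:

(a) each strategy outside $\mathcal I$ is strictly suboptimal in its population under $q(x^*,y^*)$, and $y_l^*>0$ for $l\in\mathcal A\cap\mathcal C_\le$;

(b) the only $(\zeta,\nu)\in\mathcal T\times\mathbb R^{\mathcal A}$ with $B\zeta=0$ and $J(x^*,y^*)\zeta-B^\top\nu\perp\mathcal T$ is zero. □

**Remark 1** After adding almost any constant vectors to $f$ and $c$, every equilibrium pair is regular. To see this, fix $(\mathcal I,\mathcal A)$, set the prices outside $\mathcal A$ to zero, and let $\Pi$ be the orthogonal projection onto $\mathcal T$. Along the face with support $\mathcal I$, the map $(x,y_{\mathcal A})\mapsto(\Pi q,c_{\mathcal A})$ is $C^1$ between spaces of equal dimension, so Sard's theorem gives (b). A failure of (a) places the pair on a coordinate hyperplane in the domain of one of these maps, and the image of a hyperplane is null. □

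**Theorem 3** *Fix the game, masses, constraints, protocols and $\kappa>0$, and suppose that there is a regular equilibrium pair $(x^*,y^*)$. Then it is the only equilibrium pair. There are $C,\gamma>0$, depending on these data but not on $M$, such that*

$$\mathbb E\Big[\|x(t)-x^*\|_1^2+\|y(t)-y^*\|^2+a(t)^2\Big]\le C\Big(e^{-\gamma t}+\frac1{M^2}\Big)$$

*for all $t\ge0$ and all $M\ge M_0$ for which every $Mm^k$ is an integer. The same holds for $\kappa=0$ if, in addition, $\zeta^\top\mathrm Df(x^*)\zeta<0$ for all nonzero $\zeta$ tangent to $\Delta$.* □

**Remark 2** For $t\ge(2/\gamma)\log M$, the number of misplaced agents, $\frac M2\|x-x^*\|_1$, has a second moment bounded independently of $M$. So does the switching rate $Ma$ of the whole society.

Neither the accuracy nor the time can be improved in order. If $x_i^*$ is irrational, then $Mx_i^*$ is at distance at least $1/4$ from the integers for infinitely many admissible $M$. If a fixed fraction of the agents starts outside $\mathcal I$, each of them stays put until time $t$ with probability at least $e^{-\bar nLt}$, under any payoffs. Time of order $\log M$ is then necessary. □

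## 6 Illustrative examples

### A charging game with distinct agents

Consider $M$ vehicles and $d\ge1$ time slots. Each vehicle has its own menu of at most $\bar n$ indivisible charging plans, including not charging. Plan $i$ has a private value $b_i\in[0,1]$ and a load profile in $[0,1]^d$, which is column $i$ of a matrix $A$. Let

$$f(x)=b-A^\top Ax,\qquad c(x)=Ax-h\le0,\qquad h\in[\sigma,1]^d.$$

Standing Assumptions 1 and 3 hold with $L=d$. The state in which nobody charges verifies the Slater condition.

With $\kappa=0$, the operator observes only the $d$ aggregate loads. By Theorem 1, at each time $t\ge\sqrt M$, the average gain from changing plans and the overload per vehicle are $O(1/\sqrt M)$ with high probability. No two vehicles need be alike.

### An exactly solvable instance

Take one population, two strategies, $f=0$, $\phi_1=\phi_2=\phi$, and the constraint $x_1-\frac12=0$. The pair $x^*=(\frac12,\frac12)$, $y^*=0$ is regular. The basic PDM of Martinez-Piazuelo et al. (2022) for this problem is $p=(-y,0)$, $\dot y=x_1-\frac12$.

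**Proposition 1** *Under that PDM, for odd $M$ and every initial state,*

$$\lim_{T\to\infty}\frac1T\int_0^T\mathbb E\Big(Mx_1(t)-\frac M2\Big)^2dt=\frac M4.\qquad\square$$

Although its mean dynamics are asymptotically stable, the integral price does no better here than independent coin tosses. Under (3) with $\kappa>0$, Theorem 3 bounds the same long-run average independently of $M$.

## 7 Concluding remarks

Under the Standing Assumptions, dynamic prices keep a large finite society near generalized Nash equilibrium at every sufficiently late time. The residual is $O(1/\sqrt M)$ under arbitrary heterogeneity, which is optimal. At a regular equilibrium of a fixed game, a filter reduces the error to a bounded number of agents.

We assume more smoothness than the continuum theorem does, and we do not cover all its protocols and price rules. In particular, Theorem 1 does not cover plain integrators for equality constraints. The constants in Theorem 3 depend on the game. It remains open whether a comparable bound holds uniformly for distinct agents who interact through a few aggregates.

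## 8 Proofs

For a $C^1$ function $F(x,y,z)$, write $\dot F$ for its derivative along the mean dynamics, and let

$$\partial_{ij}F=M\big(F(x+e_{ij}/M,y,z)-F(x,y,z)\big).$$

We use $\partial_{ij}F$ only when $x\in\Delta_M$ and $r_{ij}>0$, so the jump stays in $\Delta$. The generator is

$$\mathcal LF=\sum_{i\sim j}r_{ij}\,\partial_{ij}F+u^\top\nabla_yF+w^\top\nabla_zF.$$

The process is bounded on bounded time intervals, so Dynkin's formula applies to all functions below. Since $e^s-1\le s+s^2$ for $|s|\le1$,

$$\mathcal Le^{\theta MF}\le\theta Me^{\theta MF}\Big(\mathcal LF+\theta\sum_{i\sim j}r_{ij}(\partial_{ij}F)^2\Big)\quad\text{whenever all }\theta|\partial_{ij}F|\le1.\tag{8}$$

We also use $\sum_ix_i=1$, $\|v\|_1\le2a\le2\bar nL$, $\|w\|_1\le2$ and $\|p\|_\infty\lesssim1+\|y\|$. Pairing $\|\cdot\|_1$ for states with $\|\cdot\|_\infty$ for payoffs keeps the constants independent of $n$.

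### 8.1 Proof of Lemma 1

Let $U=\frac12(1+\|y+Lc(x)\|^2)$ and

$$G=\max_{x'\in\Delta}(x'-x)^\top p=\sum_ix_i\max_{j\sim i}\delta_{ij}.$$

The price motion contributes to $\mathcal LU$ the amount

$$(y+Lc)^\top u\le y^\top c+dL^3+\sum_lc_l^-\big(y_l+(L^2-y_l)\beta_l(y_l)\big)\le y^\top c+C,$$

because $s+(L^2-s)\beta_l(s)$ is bounded above for both choices of $\beta_l$.

Choose $x'\in\Delta$ with $y^\top c(x')\le-\sigma\|y\|$. Convexity and the identity $\mathrm Dc^\top y=f-\kappa w-p$ give

$$y^\top c(x)\le y^\top c(x')-y^\top\mathrm Dc(x)(x'-x)\le-\sigma\|y\|+G+C.$$

By Taylor's formula and the same identity, the jumps contribute to $\mathcal LU$ at most

$$Ly^\top\mathrm Dc\,v+C+C\|y\|/M\le-Lp^\top v+C+C\|y\|/M.$$

Since $Ls\phi_j(s)\ge s-1$ for $s\ge0$, we have $Lp^\top v=L\sum r_{ij}\delta_{ij}\ge G-1$. Adding the two contributions, we obtain $\mathcal LU\le C-\sigma\|y\|/2$ for $M\ge M_0$, if $M_0$ is large enough.

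Put $\Lambda=\sqrt{2U}\ge1$. Then $|\Lambda-\|y\||\le C$ and $|\partial_{ij}\Lambda|\le C$. Concavity of the square root gives

$$\mathcal L\Lambda\le\mathcal LU/\Lambda\le-\sigma/2+C/\Lambda.$$

Choose a constant $R_0$ that bounds the initial value of $\Lambda$ and ensures $\mathcal L\Lambda\le-\sigma/4$ when $\Lambda\ge R_0$.

Let $Z=e^{\alpha M(\Lambda-R_0)}$ with $\alpha$ small. By (8), $\mathcal LZ\le-\alpha M\sigma Z/8$ when $\Lambda\ge R_0$. Otherwise $Z\le1$ and $\mathcal LZ\le C\alpha M$. Hence $\mathcal LZ\le\alpha M(C-\sigma Z/8)$ everywhere. As $Z(0)\le1$, Dynkin's formula gives $\mathbb EZ(t)\le C$. The claim follows with $R=R_0+C$. ■

Outside $\mathcal K$, the number $\varrho=\|y\|-R$ satisfies $\varrho\ge1$ and $1+\|y\|\le3\varrho$. Since $(M\varrho)^3\lesssim e^{\alpha M\varrho/2}$, Lemma 1 implies that, uniformly in time,

$$\mathbb E\Big[\mathbf 1_{\mathcal K^c}(1+\|y\|)^2e^{\alpha M(1+\|y\|)/6}\Big]\lesssim M^{-3}.\tag{9}$$

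### 8.2 Proof of Lemma 2

*(Dissipation)* The gradient of $\sum_ix_iH_i$ with respect to $p$ is $v$. Therefore

$$\nabla_xV=(H_i)_i+(J-\kappa I)^\top v+\mathrm Dc^\top u+\kappa w,\tag{10}$$

$$\nabla_yV=-\mathrm Dc\,v+\tfrac12\big(\beta_l'\,(c_l^-)^2\big)_l,\qquad\nabla_zV=\kappa(v-w).$$

Pairing these gradients with $v$, $u$ and $w$ gives $\dot V=-Q$.

Stability and convexity give $v^\top Jv\le0$. If $p_j>p_i$, each summand of $H_i$ is at least the corresponding summand of $H_j$, and so $H_i-H_j\ge\Phi_j(\delta_{ij})$. Also $\beta_l\ge0$ and $\beta_l'>0$ on admissible prices. Thus all terms of $Q$ are nonnegative.

*(Estimates on $\mathcal K$)* Payoffs are bounded on $\mathcal K$. Hence $\phi_j(\delta_{ij})$ and $\Phi_j(\delta_{ij})$ are bounded above and below by constant multiples of $\delta_{ij}^+$ and $(\delta_{ij}^+)^2$, respectively. Let $H=\sum_ix_iH_i$. Since $\sum_{i\sim j}x_i\le\bar n$, Hölder's inequality gives

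$$a+G\lesssim H^{1/2}\lesssim\Big(\sum_{i\sim j}x_i(\delta_{ij}^+)^3\Big)^{1/3}\lesssim Q^{1/3}.\tag{11}$$

On $\mathcal K$, each $\beta_l$ is bounded above and each $\beta_l'$ is bounded away from zero. For equalities, $\beta_l$ is also bounded away from zero. It follows that $\|u\|$, $\kappa\|w\|$ and the three sums in (2) are $O(\sqrt V)$. The first term of (2) is at most $G+2\kappa\|w\|$. This proves (6).

The same bounds give

$$\beta_lc_l^-\lesssim Q^{1/3},\qquad\beta_l(c_l^-)^2\lesssim Q^{2/3}.$$

Moreover, $\kappa\|v-w\|^2\le\min(Q,C)\lesssim Q^{2/3}$, so (11) yields $\kappa\|w\|^2\lesssim Q^{2/3}$. Substituting into (4), we find $\sqrt V\lesssim Q^{1/3}+\sum_lc_l^+$. Consequently,

$$\sum_lu_l=\sum_lc_l^+-\sum_l\beta_lc_l^-\ge\sqrt V/C-CQ^{1/3}.$$

Multiplying by $V$ and applying Young's inequality, we obtain a constant $C_0$ with

$$V\sum_lu_l\ge V^{3/2}/C_0-C_0Q.$$

*(Weighting)* The factor $2-\eta\arctan\sum_ly_l$ lies in $[1,3]$. Let $\chi=(1+(\sum_ly_l)^2)^{-1}$, which lies in $[1/C,1]$ on $\mathcal K$. Then

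$$\dot W\le-Q-\eta\chi V\sum_lu_l\le-(1-\eta C_0)Q-\eta\chi V^{3/2}/C_0.$$

Taking $\eta=\min(1/2,1/(2C_0))$ proves (7). ■

### 8.3 Proof of Theorem 1

*(Jumps)* On $\mathcal K$, fix $(y,z)$ and measure changes of $x$ in $\|\cdot\|_1$. The vectors $p$, $(H_i)_i$ and $(J-\kappa I)e_{ij}$ are bounded and Lipschitz in $\|\cdot\|_\infty$. The vectors $v$, $u$, $w$ and $\mathrm Dc\,e_{ij}$ are bounded and Lipschitz in $\|\cdot\|_1$. By (10), $e_{ij}^\top\nabla_xW$ is therefore bounded and Lipschitz, and

$$|\partial_{ij}W-e_{ij}^\top\nabla_xW|\lesssim1/M.\tag{12}$$

When $r_{ij}>0$, we have $0\le H_i-H_j\le C$. Equations (6), (10) and (12) then give

$$|\partial_{ij}W|\lesssim(H_i-H_j)+\sqrt V+1/M\lesssim1.$$

Using $a\lesssim\sqrt V$, we conclude that

$$\mathcal LW\le\dot W+C\sqrt V/M,\qquad\sum r_{ij}(\partial_{ij}W)^2\lesssim Q+V^{3/2}+\sqrt V/M.$$

By (7) and Young's inequality, there are constants $\gamma_0$ and $C_1$ such that, for all sufficiently small $\theta$,

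$$\mathcal LW+\theta\sum r_{ij}(\partial_{ij}W)^2\le-2\gamma_0W^{3/2}+C_1M^{-3/2}\quad\text{on }\mathcal K.\tag{13}$$

Because the rates are bounded, $W\le C_2(1+\|y\|)$ everywhere, for some $C_2\ge1$. Fix $\theta\le\alpha/(6C_2)$ small enough for (8) and (13) to apply on $\mathcal K$.

*(Exponential moment)* Let $g(t)=C_3((1+t)^{-2}+M^{-1})$. Choose $C_3$ so large that $g(0)$ bounds the initial value of $W$ and

$$C_1M^{-3/2}-g'(t)\le\gamma_0g(t)^{3/2}.$$

This is possible because $g^{3/2}\ge C_3^{3/2}((1+t)^{-3}+M^{-3/2})$. Put

$$Z=e^{\theta M(W-g(t))},\qquad\omega(t)=\theta\gamma_0Mg(t)^{3/2},$$

so that $M^{-1/2}\lesssim\omega\lesssim M$. On $\mathcal K$, (8) and (13) give

$$(\partial_t+\mathcal L)Z\le\theta\gamma_0MZ\,(g^{3/2}-2W^{3/2})\le\omega(2-Z).$$

Indeed, the middle expression is at most $-\omega Z$ if $W\ge g$. If $W<g$, it is at most $\omega Z$, and $Z<1$.

Outside $\mathcal K$, the bound $Z\le e^{\alpha M(1+\|y\|)/6}$ holds before and after any jump. The total jump rate is $O(M)$, and the derivative of $W$ along $(u,w)$ is $O((1+\|y\|)^2)$. Hence

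$$(\partial_t+\mathcal L)Z+\omega Z\lesssim M(1+\|y\|)^2e^{\alpha M(1+\|y\|)/6}.$$

By (9), this region contributes $O(M^{-2})\lesssim\omega$ in expectation. Thus $\frac d{dt}\mathbb EZ\le\omega\,(C-\mathbb EZ)$. Since $Z(0)\le1$,

$$\sup_{t\ge0}\ \mathbb E\,e^{\theta M(W(t)-g(t))}\le C.\tag{14}$$

*(Conclusion)* Markov's inequality gives $\mathbb P(W>g+s^2/M)\le Ce^{-\theta s^2}$. By (9), $\mathbb P(\mathcal K^c)\lesssim e^{-\alpha M/6}\le e^{-\theta s^2}$ for $s\le\sqrt M$. Together with (6), these bounds prove the tail estimate.

Jensen's inequality applied to (14) gives

$$\mathbb EV(t)\lesssim(1+t)^{-2}+M^{-1}.\tag{15}$$

The second-moment estimate follows from (6), (9), (15) and the global bound $\mathcal R\lesssim1+\|y\|$. ■

### 8.4 Proof of Corollary 1

It suffices to prove the bound for gains larger than $3\bar n\varepsilon$, and then rescale $\varepsilon$. Put $T=2L\varepsilon^{-1}\log M$. If $T>\sqrt M$, the bound is trivial for $C\ge2L$. Assume therefore that $T\le\sqrt M$, so that $t-T\ge\sqrt M$.

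The variation of $p$ in $\|\cdot\|_\infty$, including jumps, accumulates at an expected rate of at most

$$C\,\mathbb E\big[\|u\|+\kappa\|w\|+(1+\|y\|)a\big].$$

By (6), (9) and (15), this is $O(M^{-1/2})$ on $[t-T,t]$. The variation over this interval thus exceeds $\varepsilon$ with probability at most $CT/(\varepsilon\sqrt M)$.

In each population, list the strategies by decreasing payoff at time $t-T$. Call those before the first gap larger than $3\varepsilon$ the *top group*. If there is no such gap, the top group contains all of them.

While the variation is at most $\varepsilon$, no agent leaves her top group, and every agent outside it enters at rate at least $\varepsilon/L$. The probability that the variation stays at most $\varepsilon$ and some agent is still outside at time $t$ is therefore at most $Me^{-\varepsilon T/L}=1/M$.

Apart from these two exceptional events, every agent's gain at time $t$ is at most $3(\bar n-1)\varepsilon+2\varepsilon\le3\bar n\varepsilon$. Adding the two probabilities proves the claim. ■

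### 8.5 Proof of Theorem 2

Write $M=2m$ with $m\ge128^2$, and let $\Xi$ be an $m\times m$ matrix of independent fair signs. Fix $s'\in\{\pm1\}^m$. The entries of $\Xi s'$ are independent sums of $m$ fair signs. Such a sum has a fixed parity and takes any given value with probability at most $m^{-1/2}$. Its absolute value is therefore at most $\sqrt m/128$ with probability at most $1/128+m^{-1/2}\le1/64$.

The probability that at least half of the entries are this small is at most $2^m64^{-m/2}=4^{-m}$. A union bound over $s'$ yields a matrix with

$$\|\Xi s'\|_1\ge m^{3/2}/256\qquad\text{for all }s'\in\{\pm1\}^m.$$

Split the agents into two teams of size $m$, and give each agent $k$ the strategies $k+$ and $k-$. Collect the numbers $M(x_{k+}-x_{k-})$ in a vector $s$ for the first team and $s'$ for the second. Set $f_{k\pm}=\pm(\Xi s')_k/M$ in the first team, and $f_{k\pm}=\mp(\Xi^\top s)_k/M$ in the second.

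This game is linear, and its matrix is skew-symmetric with entries in $\{0,\pm1\}$. It therefore satisfies Standing Assumption 1 with $L=1$, and $x^\top f(x)=0$. For $x\in\Delta_M$,

$$\mathcal R=\frac{\|\Xi s'\|_1+\|\Xi^\top s\|_1}{M^2}\ge\frac{m^{3/2}}{256M^2}\ge\frac1{C\sqrt M}.\qquad\blacksquare$$

### 8.6 Proof of Theorem 3

In this proof, constants may depend on all the fixed data, but not on $M$ or $t$. Write

$$\tilde x=x-x^*,\qquad\tilde y=y-y^*,\qquad\rho=\|\tilde x\|+\|\tilde y\|,\qquad\xi=\sum_{i\notin\mathcal I}x_i+\sum_{l\notin\mathcal A}y_l.$$

Let $\mathcal N$ be the set of states where $\rho+\kappa\|w\|$ is less than a sufficiently small constant. By Definition 3(a), the following hold on $\mathcal N$, with uniform margins:

- $x_i>0$ for $i\in\mathcal I$, and each strategy outside $\mathcal I$ is worse than some strategy of its population;
- $\beta_l(y_l)>0$ for $l\in\mathcal A$, and $c_l(x)<0$ for $l\notin\mathcal A$.

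*(Error bound)* Let $\Pi$ be the orthogonal projection onto $\mathcal T$. On $\mathcal N$, the margins and (4) give $\xi\lesssim V$ and $\|c_{\mathcal A}\|\lesssim\sqrt V$. They also give $|\delta_{ij}|\lesssim\sqrt V$ for $i\sim j$ in $\mathcal I$, and hence $\|\Pi q\|\lesssim\sqrt V$.

Put $\zeta=\Pi\tilde x$ and $\nu=\tilde y_{\mathcal A}$. Since $\tilde x$ has zero sum in each population, $\|\tilde x-\zeta\|\lesssim\xi$. Taylor expansion gives

$$\Pi q=\Pi\big(J(x^*,y^*)\zeta-B^\top\nu\big)+O(\xi+\rho^2),\qquad c_{\mathcal A}=B\zeta+O(\xi+\rho^2).$$

Definition 3(b) then yields $\rho\lesssim\sqrt V+\xi+\rho^2$. After shrinking $\mathcal N$,

$$\rho\lesssim\sqrt V.\tag{16}$$

Every equilibrium pair has $V(x,y,x)=0$, so $(x^*,y^*)$ is isolated among them. The equilibrium pairs are the solutions of the variational inequality on $\Delta\times\mathcal Y$ for the map $(-q,-c)$. This map is monotone, because $f$ is stable and $y^\top c(x)$ is convex in $x$. A continuous monotone variational inequality on a closed convex set has a convex solution set (Facchinei & Pang 2003, Theorem 2.3.5). The equilibrium pair is therefore unique.

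By (6) and compactness, $V$ is bounded away from zero on $\mathcal K\setminus\mathcal N$. Thus (16) holds on all of $\mathcal K$.

*(An upper bound for $V$)* Let $\pi_i$ count the strategies in the population of $i$ whose payoff is below $p_i$. Then $\pi_j-\pi_i\ge1$ whenever $r_{ij}>0$, so $a\le\pi^\top v\lesssim\|v\|$.

On $\mathcal N$, the margins give $\xi\lesssim Q$, and $\delta_{ij}^+\lesssim a$ for $i\in\mathcal I$. Also $\kappa\|w\|^2\lesssim Q+\|v\|^2$. Hence

$$V\lesssim Q+\|v\|^2+\|c_{\mathcal A}\|^2\quad\text{on }\mathcal N.\tag{17}$$

*(Cross terms)* Let $\Gamma_1=-\tilde x^\top w$ if $\kappa>0$, and $\Gamma_1=0$ if $\kappa=0$. Let $\Gamma_2=-\tilde y_{\mathcal A}^\top c_{\mathcal A}(x)$. By (6) and (16), both are $O(V)$ on $\mathcal K$. We claim that, on $\mathcal K\cap\mathcal N$,

$$\dot\Gamma_1\le-\|v\|^2+C\sqrt{QV},\qquad\dot\Gamma_2\le-\|c_{\mathcal A}\|^2/C+C\|v\|\sqrt V.$$

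For $\kappa>0$, the first bound follows from $\dot\Gamma_1=-\|v\|^2+(v-\tilde x)^\top(v-w)$. For $\kappa=0$, the additional hypothesis gives $\|v\|^2\lesssim Q$, and so $\|v\|^2\lesssim\sqrt{QV}$. The second bound follows from $\dot\Gamma_2=-u_{\mathcal A}^\top c_{\mathcal A}-\tilde y_{\mathcal A}^\top\mathrm Dc_{\mathcal A}v$ and the margin on $\beta_l$.

Set $\hat W=W+\epsilon^2\Gamma_1+\epsilon^3\Gamma_2$, with $0<\epsilon\le1$. On $\mathcal K\cap\mathcal N$, (7), Young's inequality and (17) give

$$\dot{\hat W}\le-\frac Q4-\frac{\epsilon^2}2\|v\|^2-\frac{\epsilon^3}C\|c_{\mathcal A}\|^2+C\epsilon^4V\le-\Big(\frac{\epsilon^3}{C'}-C\epsilon^4\Big)V,$$

where the constants do not depend on $\epsilon$. On $\mathcal K\setminus\mathcal N$, (7) bounds $\dot W$ by a negative constant, and the cross terms contribute $O(\epsilon^2)$. For a small fixed $\epsilon$, there is therefore $\gamma>0$ such that

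$$V/2\le\hat W\le4V,\qquad\dot{\hat W}\le-2\gamma\hat W\qquad\text{on }\mathcal K.$$

*(The finite process)* The cross terms are twice continuously differentiable in $x$, so (12) also holds for $\hat W$. On $\mathcal K$, it follows from (6) that

$$\mathcal L\hat W\le-2\gamma\hat W+C\sqrt{\hat W}/M\le-\gamma\hat W+C/M^2.$$

Outside $\mathcal K$, we have $|\hat W|+|\mathcal L\hat W|\lesssim M(1+\|y\|)^2$. By (9), this region contributes $O(M^{-2})$ in expectation. Dynkin's formula now gives $\mathbb E\hat W(t)\lesssim e^{-\gamma t}+M^{-2}$.

Finally, $\rho^2+a^2\lesssim\hat W$ on $\mathcal K$, and (9) controls both $\rho^2+a^2$ and $|\hat W|$ outside $\mathcal K$. This proves the theorem. ■

### 8.7 Proof of Proposition 1

Let $s_k=1$ if agent $k$ plays strategy 1, and $s_k=-1$ otherwise. Then $\dot y=\sum_ks_k/(2M)$, and $s_k$ changes sign at rate $\phi(s_ky)$.

Consider the law under which $s$ is uniform on $\{\pm1\}^M$ and $y$ is independent of $s$, with density proportional to $\exp(-2M\int_0^{|y|}\phi)$. Let $F(s,y)$ be compactly supported and $C^1$ in $y$. By integration by parts, the transport part of the generator applied to $F$ has mean

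$$\mathbb E\Big[F\sum_ks_k\big(\phi(y)-\phi(-y)\big)\Big].$$

By changing the sign of $s_k$ in the sum over states, the jump part has mean

$$\mathbb E\Big[F\sum_k\big(\phi(-s_ky)-\phi(s_ky)\big)\Big].$$

These two expressions cancel. Such functions $F$ form a core, because the jump part is a bounded perturbation of constant-speed transport. The law is therefore invariant. Under it, $Mx_1$ is binomial with mean $M/2$ and variance $M/4$.

We next show that $(x_1,y)$ reaches $(0,0)$ almost surely from every state. Since $M$ is odd, $|\dot y|\ge1/(2M)$. While $y>0$, agents only leave strategy 1, so $\dot y$ eventually becomes negative and $y$ returns to zero. The case $y<0$ is symmetric. Hence $y$ crosses zero upward infinitely often. There are finitely many possible states at such a crossing. From each, with positive probability, all agents leave strategy 1 before $y$ returns to zero. Thus $(0,0)$ is reached almost surely.

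Under the invariant law, Birkhoff's theorem shows that the time average of $(Mx_1-M/2)^2$ converges almost surely to a limit with mean $M/4$. The existence and value of this limit are unaffected by a finite time shift. By the strong Markov property at the hitting time of $(0,0)$, the limit exists and has the same law from every initial state. Bounded convergence completes the proof. ■
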